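\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\plo}{\underline{\pi}}
\newcommand{\pup}{\overline{\pi}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hereditary Screening and the Sustainability of Unobservable Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study preference evolution in finite symmetric simultaneous-move games when every utility function in a bounded range arises by rare mutation. An institution that sees no individual's preferences, action or payoff can match agents, make budget-balanced transfers and assign hereditary labels. We assume that fees can exceed the stakes of the game, that subsidies are limited only by the budget, and that agents disregard their descendants. We also impose a regularity condition, which uniform mutation satisfies in almost every game. We show that a generic preference can be made to prevail approximately, from every initial type density and in every equilibrium, if and only if no action it ever plays is weakly dominated, in log fitness, by a mixture of actions it never plays. In the prisoner's dilemma, conditional cooperators can therefore be sustained and unconditional cooperators cannot. Moreover, every symmetric distribution of play can be approximately sustained. Without inheritance, only correlated equilibria can.
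\end{abstract}

\section{Introduction}

Many people cooperate in a dilemma if others do, and defect otherwise (Fischbacher et al., 2001). Why do such preferences survive, and why does cooperation take this conditional form? These are natural questions for the indirect evolutionary approach of G\"uth and Yaari (1992), in which agents act on their preferences but reproduce according to their material payoffs.

When preferences are unobservable and matching is random, that approach gives a discouraging answer. A materialist can copy whatever anyone else does, so stable play must be a Nash equilibrium of the material game (Ely and Yilankaya, 2001; Dekel et al., 2007; see also G\"uth and Kliemt, 1998, and Ok and Vega-Redondo, 2001).

Holdahl and Wu (2023) propose a way out. In a sequential prisoner's dilemma, an institution charges for entry to a zone, in the spirit of Iannaccone (1992), and gives a discount to the children of members. Conditional cooperators prevail if the discount and their taste for cooperation are large enough. That model has two types and no mutation, so it does not face the mimic who acquires a cooperator's credentials and then defects (Robson, 1990). With a rich type space this difficulty is severe. Take any utility function and permute the agent's own actions. The new type has exactly the same willingness to pay for every zone, but behaves differently once inside. No menu of fees separates the two.

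This paper determines what hereditary screening can achieve when all such mimics keep arising. We consider a finite symmetric simultaneous-move game and an institution that observes no individual's preferences, action or payoff. Call the set of actions that a type strictly prefers at some belief its \emph{repertoire}. Under the assumptions below, and for rare mutation, we prove two results.

First, a generic preference can be sustained if and only if no action in its repertoire is weakly dominated, in log fitness, by a mixture of actions outside it. In the prisoner's dilemma, this excludes exactly the unconditional cooperators. Second, a folk theorem holds: every symmetric distribution of play can be sustained. With the same transfers but no inheritance, only correlated equilibria can be. Here ``sustained'' means approximated in the long run, from every initial type density and along every equilibrium path.

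The reason is that natural selection can do the monitoring that the institution cannot. The mimic of a conditional cooperator defects when she expects cooperation. To have the same willingness to pay, she must also cooperate when she expects defection. The institution can therefore keep a small lineage among defectors, where mimics leave fewer children, and let its descendants populate the rest of society. The mimic of an unconditional cooperator always defects, and no environment selects against her.

Our assumptions are substantive. The population is a continuum, participation is compulsory, and agents do not care about their descendants. The institution is committed to its rules and knows the mutation process, which must satisfy a regularity condition. Fees can exceed the stakes of the game, and the construction pays very large subsidies to very small groups. The results describe what is possible with this little information. They are not a practical policy.

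Other explanations of non-material preferences use ingredients that are absent here. These include exogenous assortativity (Alger and Weibull, 2013), stable matching with utilities that depend on the partner's type (Wang and Wu, 2026), and some observation of types (Heller and Mohlin, 2019; Chassang, 2026). Wu (2016) finds that any trait can be prevalent under exclusive political institutions, in a model where two preference groups compete for social positions. Our benchmark without inheritance adapts the standard imitation argument, and the link between matching and correlated equilibrium is due to Mailath et al.\ (1997). Two of our tools also have precedents. Permutations as undetectable deviations appear in Lin and Liu (2024), who build on the cyclical monotonicity of Rochet (1987). A small source that determines the composition of a large population is familiar from ecology and tissue biology (Pulliam, 1988; Nowak et al., 2003). To our knowledge, the characterization and the folk theorem are new.

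Section 2 presents the model. Section 3 gives the benchmark, the obstacle posed by mimics, and the two main results. Section 4 discusses what remains open. The Appendix contains the full construction and the proofs.

\section{The Model}

\subsection{Basic Setup}

A unit mass of agents is paired in each period $t=0,1,\dots$ to play a symmetric simultaneous-move game. The action set $A$ has $n\ge2$ elements. Playing $a$ against $b$ gives the material payoff $\pi(a,b)$, whose least and greatest values are $\plo>0$ and $\pup$. Payoffs and utilities extend linearly to beliefs $q\in\Delta(A)$. Distances between distributions are in the $L^1$ norm $\|\cdot\|$.

A \emph{type} is a matrix $v\in\Theta=[-H,H]^{A\times A}$, where $H>\max\{1,\pup\}$. An agent of type $v$ who plays $a$ against $b$ and receives a transfer $m$ has utility $v(a,b)+m$. The value to her of playing at belief $q$ is
\[
V_v(q)=\max_{a\in A}v(a,q).
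\]
Her \emph{repertoire} $E(v)$ is the set of actions that are her unique best reply to some belief.

A type is \emph{regular} if it lies in the interior of $\Theta$ and its rows are distinct. Almost every type is regular. A regular type $u$ has a unique best reply on a dense set of beliefs, so $V_u=\max_{a\in E(u)}u(a,\cdot)$.

Additive constants and unused rows are irrelevant to behavior. We therefore let $K_\eta(u)$ be the set of types $v$ such that $E(v)=E(u)$ and, for some constant $h$,
\[
|v(a,b)-u(a,b)-h|<\eta\qquad\text{for all }a\in E(u),\ b\in A.
\]

An \emph{institution} has finitely many labels, and each agent carries one. A period has four stages.
\begin{enumerate}
\item Each agent picks an \emph{item} from a finite list that depends on her label.
\item The institution pairs the agents, sends each a private message, and pays each a transfer $m\ge-k$. Transfers sum to zero. An agent's label, item, message and transfer form her \emph{record}.
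\item Each agent sees her own record and chooses an action.
\item Each child receives a label, by a lottery that depends on the records of the parent and of the parent's partner.
\end{enumerate}
The rules may depend on the date and on aggregate head counts. Lotteries have finite support and create no aggregate uncertainty. They cannot depend on an individual's type, action, payoff or number of children. Given their records, the types of two partners are independent, so there is no matching by kinship. An institution is \emph{without inheritance} if it has only one label.

In \emph{equilibrium}, each agent knows the lottery over records and partner's actions that each item would give her. She picks the item with the highest expected utility, taking the first on the list if there is a tie, and then plays a best reply. The tie rule prevents indifferent agents from volunteering their types. In the institutions we construct, ties have probability zero.

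\subsection{Evolution}

An agent has $\pi(a,b)+m$ children; this is her \emph{fitness}. A child keeps the parent's type with probability $1-\eps$. Otherwise it draws a type from a fixed distribution $\nu$, as in Kingman (1978). The population is then rescaled to unit mass. By budget balance, average fitness $\bar F_t$ lies in $[\plo,\pup]$.

An \emph{initial population} is any type distribution with a density. Initial labels are assigned independently of types. A \emph{path} is a sequence of populations generated by equilibrium play in every period. Along a path, $x_t$ is the distribution of types and $\mu_t$ is the distribution of action pairs. An \emph{outcome} is a distribution $\mu$ on $A\times A$ with $\mu(a,b)=\mu(b,a)$.

We maintain two assumptions.

\begin{assumption}\label{a:fee}
$\pup-\plo<k<\plo$.
\end{assumption}

Thus the largest fee exceeds the stakes of the game but leaves fitness positive. Every game admits such a $k$ once enough background fitness is added to all payoffs.

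Let $B(q)\in\Delta(A)$ be the distribution of best replies to $q$ when types are drawn from $\nu$.

\begin{assumption}\label{a:mut}
The distribution $\nu$ has a density on $\Theta$ that is bounded above and away from zero. The map $B$ has a unique fixed point $q^0$, and the numbers $\pi(a,q^0)$, $a\in A$, are distinct.
\end{assumption}

Ties at a given belief have probability zero, so $B$ is well defined and continuous. If $\nu$ is uniform, then $B(q)$ is uniform for every $q$. The assumption then says only that the rows of $\pi$ have distinct sums. This holds in almost every game and in every prisoner's dilemma.

\begin{definition}
A type $u$ is \textbf{sustainable} if, for every $\eta>0$ and all sufficiently small $\eps>0$, there is an institution with the following property. From every initial population a path exists, and every path satisfies
\[
\liminf_{t\to\infty}x_t(K_\eta(u))\ge1-\eta .
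\]
An outcome $\mu$ is \textbf{sustainable} if the same holds with this inequality replaced by $\limsup_{t}\|\mu_t-\mu\|\le\eta$.
\end{definition}

\section{Analysis}

\subsection{No Inheritance}

If all agents face the same list, a materialist can copy anyone's choice of item and then improve on her action.

\begin{proposition}\label{p:static}
An outcome that is sustainable by institutions without inheritance is a correlated equilibrium of the material game.
\end{proposition}

In the prisoner's dilemma only mutual defection remains, however large the subsidies are.

\subsection{Mimicry}

Permuting the rows of $v$ leaves $V_v$ unchanged, so the permuted type picks the same item from every list. This limits every institution, with or without inheritance.

\begin{definition}
An action $a$ is \textbf{outperformed} by a set $S\subseteq A$ if there is $w\in\Delta(S)$ such that
\[
\log(\pi(a,b)-k)\le\sum_{c\in S}w_c\log(\pi(c,b)-k)\qquad\text{for all }b\in A .
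\]
No action is outperformed by the empty set.
\end{definition}

When $S$ is a single action, this is ordinary weak dominance. Logarithms appear because fitness multiplies along a lineage.

\begin{lemma}\label{l:mimic}
Suppose some action in $E\subseteq A$ is outperformed by $A\setminus E$. Suppose also that, for both the initial density and the density of $\nu$, the ratio of supremum to infimum is at most $\Gamma<\infty$. Then, for every institution, mutation rate, path and date, the share of agents with repertoire $E$ is at most $\Gamma/(1+\Gamma)$.
\end{lemma}

\subsection{Hereditary Screening}

We now show that Lemma \ref{l:mimic} identifies the only obstacle. Suppose for the moment that the institution has $n$ \emph{pools} of partners, whose action distributions $e_1,\dots,e_n$ are linearly independent. Let $Q$ be their convex hull. For $q=\sum_i\lambda_ie_i\in Q$, an agent in \emph{zone} $q$ gets a partner from pool $i$ with probability $\lambda_i$. She is told the zone but not the pool.

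A regular type $u$ \emph{fits} $Q$ if two conditions hold. First, each $a\in E(u)$ is its unique best reply at some point $q_a$ in the interior of $Q$ relative to $\Delta(A)$. Second, either $Q=\Delta(A)$ or $E(u)=A$. Every regular type fits $\Delta(A)$.

Fix such a type and write $E=E(u)$. For $\delta\in(0,1)$, take a finite set $Z\subset Q$ that contains every $q_a$ and comes within $\delta$ of every point of $Q$. The \emph{$\delta$-test} offers the following items:
\begin{itemize}
\item each zone $q\in Z$, at a price between $V_u(q)$ and $V_u(q)+\delta$;
\item the \emph{trial}, which leads to zone $q_a$ with $a$ uniform on $E$, at the price $|E|^{-1}\sum_{a\in E}V_u(q_a)-\delta$.
\end{itemize}
We choose all prices to be different. Everyone tested also receives a grant of $H+1$, so net transfers are nonnegative.

Let $T_\delta$ be the set of types that choose the trial. For almost every $v$, let $\sigma_v(a)$ be its unique best reply at $q_a$. This defines a map $\sigma_v:E\to A$. Let $G_\delta=\{v\in T_\delta:\sigma_v=\mathrm{id}\}$.

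\begin{lemma}\label{l:test}
For small $\delta$, the map $\sigma_v$ is injective for almost every $v\in T_\delta$, and $\nu(G_\delta)>0$. For every $\eta>0$, $\nu(K_\eta(u)\mid G_\delta)\to1$ as $\delta\to0$.
\end{lemma}

Prices thus leave finitely many kinds of mimic, one for each injection $\sigma\ne\mathrm{id}$. The next step removes them.

In the \emph{drill} $(a,i)$, every agent pays $k$ and is sent to zone $q_a$. Only the children of agents whose partner came from pool $i$ are eligible to continue. Up to a common factor, an agent who plays $c$ leaves $\exp L(c,i)$ eligible children, where
\[
L(c,i)=\log(\pi(c,e_i)-k).
\]
The zone determines what the agent does, and the pool determines how that action is rewarded. The institution can choose the two separately.

\begin{lemma}\label{l:drill}
Suppose the rows of $L$ are distinct, and no row indexed by $E$ is coordinatewise at most a convex combination of rows indexed by $A\setminus E$. Then there is a finite sequence of drills $(a_j,i_j)$, with $a_j\in E$, such that every injection $\sigma:E\to A$ other than the identity satisfies
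\[
\sum_jL(\sigma(a_j),i_j)<\sum_jL(a_j,i_j).
\]
\end{lemma}

In the prisoner's dilemma one drill suffices. Among defectors, a conditional cooperator earns $\pi(D,D)$ and her mimic earns $\pi(C,D)$.

A \emph{school} is a finite chain of labels, through which a lineage moves one step per generation. Holders of the first label, the \emph{entrants}, take a test, and the children of those who choose the trial are eligible. Each intermediate label is a drill. Holders of the last label are the \emph{graduates}. Every label after the first has at most $2\eps$ times the mass of its predecessor. It is filled with a random sample of the predecessor's eligible children, and any shortfall is made up from elsewhere.

\begin{lemma}\label{l:school}
Suppose $u$ fits $Q$ and the hypotheses of Lemma \ref{l:drill} hold. For every $\eta>0$ there are a school and $\xi>0$ with the following property. Suppose $\eps\le\xi$ and, from some date on, the entrants' type distribution is within $\xi$ of $\nu$ and each pool's actual action distribution is within $\xi$ of $e_i$. Then, from some later date on, a share of at least $1-\eta$ of the graduates lies in $K_\eta(u)$.
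\end{lemma}

The institution must still produce the pools, although it cannot see or dictate anyone's action. It starts with a small group so heavily subsidized that payoffs hardly affect relative fitness. Mutation drives this group toward $\nu$. Exposing its descendants to selection for $0,1,\dots,n-1$ generations gives $n$ pools with linearly independent behavior. These support a first school, whose graduates can be induced to play any chosen action. Those graduates are the pools for a second school, which breeds the target type.

Everyone else pays the fee $k$, and the proceeds go to the second school's graduates. By Assumption \ref{a:fee}, even a successful defector among the fee payers has below-average fitness. Mutants there are steadily replaced by descendants of graduates. Appendix A gives the details.

\begin{proposition}\label{p:types}
Under Assumptions \ref{a:fee} and \ref{a:mut}, a regular type $u$ is sustainable if and only if no action in $E(u)$ is outperformed by $A\setminus E(u)$.
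\end{proposition}

Sustainability therefore depends on preferences only through the repertoire. Every regular type with a full repertoire is sustainable, however poorly it serves its bearer's material interest.

In the prisoner's dilemma, the repertoires $\{C,D\}$ and $\{D\}$ pass the criterion and $\{C\}$ fails it. Consider the conditional cooperator of Holdahl and Wu (2023), who adds $\alpha>\pi(D,C)-\pi(C,C)$ to the payoff from mutual cooperation, and take $H>\pi(C,C)+\alpha$. She is sustainable in the simultaneous-move game, however narrowly $\alpha$ exceeds its bound. An altruist for whom cooperation is strictly dominant is not sustainable.

\subsection{Sustainable Outcomes}

Fixing preferences need not fix behavior. Conditional cooperators, for example, have one equilibrium in which all cooperate and another in which all defect. To control play, the institution can run one school for each action and choose target types that leave no such ambiguity.

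\begin{proposition}\label{p:folk}
Under Assumptions \ref{a:fee} and \ref{a:mut}, every outcome is sustainable.
\end{proposition}

In particular, when mutation is rare, some institution eventually makes nearly everyone cooperate in the one-shot prisoner's dilemma. It does so from every initial population and in every equilibrium. Propositions \ref{p:static} and \ref{p:folk} allow the same menus, matching and transfers. They differ only in whether a child's label may depend on the parent's history.

\section{Conclusion}

Unobservability alone does not force evolution toward material self-interest. Prices reveal the relevant part of a preference up to a renaming of actions, and hereditary labels let selection distinguish the renamings in an environment of the institution's choosing. Under our assumptions, this fails only when a type uses an action that is outperformed by actions it never uses. That is why the method works for conditional cooperation and fails for unconditional cooperation.

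Three questions remain open. Our subsidies grow without bound as mutation becomes rare, and we do not know the characterization under a fixed cap. We have not treated agents who would distort their choices to help their descendants. Finally, we have not treated sequential games, including the one in Holdahl and Wu (2023). There the set of mimics depends on whether an agent's utilities in different roles can mutate separately.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

I. Alger and J. W. Weibull. Homo moralis: Preference evolution under incomplete information and assortative matching. \emph{Econometrica}, 81:2269--2302, 2013.

S. Chassang. Interactive alignment. arXiv:2607.25019, 2026.

E. Dekel, J. C. Ely, and O. Yilankaya. Evolution of preferences. \emph{Review of Economic Studies}, 74:685--704, 2007.

J. C. Ely and O. Yilankaya. Nash equilibrium and the evolution of preferences. \emph{Journal of Economic Theory}, 97:255--272, 2001.

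U. Fischbacher, S. G\"achter, and E. Fehr. Are people conditionally cooperative? Evidence from a public goods experiment. \emph{Economics Letters}, 71:397--404, 2001.

W. G\"uth and H. Kliemt. The indirect evolutionary approach: Bridging the gap between rationality and adaptation. \emph{Rationality and Society}, 10:377--399, 1998.

W. G\"uth and M. Yaari. An evolutionary approach to explain reciprocal behavior in a simple strategic game. In U. Witt, editor, \emph{Explaining Process and Change}. University of Michigan Press, 1992.

Y. Heller and E. Mohlin. Coevolution of deception and preferences: Darwin and Nash meet Machiavelli. \emph{Games and Economic Behavior}, 113:223--247, 2019.

E. Holdahl and J. Wu. Institutional screening and the sustainability of conditional cooperation. arXiv:2311.02813, 2023.

L. R. Iannaccone. Sacrifice and stigma: Reducing free-riding in cults, communes, and other collectives. \emph{Journal of Political Economy}, 100:271--291, 1992.

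J. F. C. Kingman. A simple model for the balance between selection and mutation. \emph{Journal of Applied Probability}, 15:1--12, 1978.

X. Lin and C. Liu. Credible persuasion. \emph{Journal of Political Economy}, 132:2228--2273, 2024.

G. J. Mailath, L. Samuelson, and A. Shaked. Correlated equilibria and local interactions. \emph{Economic Theory}, 9:551--556, 1997.

M. A. Nowak, F. Michor, and Y. Iwasa. The linear process of somatic evolution. \emph{Proceedings of the National Academy of Sciences}, 100:14966--14969, 2003.

E. A. Ok and F. Vega-Redondo. On the evolution of individualistic preferences: An incomplete information scenario. \emph{Journal of Economic Theory}, 97:231--254, 2001.

H. R. Pulliam. Sources, sinks, and population regulation. \emph{American Naturalist}, 132:652--661, 1988.

A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. \emph{Journal of Theoretical Biology}, 144:379--396, 1990.

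J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 16:191--200, 1987.

Z. Wang and J. Wu. Preference evolution under partner choice. arXiv:2304.11504, version of August 2026.

J. Wu. Political institutions and preference evolution. MPRA Paper 69597, 2016.

\endgroup

\section*{Appendix}

\subsection*{A: The Institution}

Fix $\eta>0$ and regular \emph{targets} $u_1,\dots,u_I$ that satisfy the condition of Proposition \ref{p:types}. Put $\gamma=k-(\pup-\plo)$, so that $0<\gamma\le k<\plo$.

We need one family of auxiliary types. Given an action $a^*$ and distinct numbers $s_c\in(0,1)$, $c\in A$, the \emph{threshold type} is
\[
u(c,b)=2s_c\mathbf 1\{b=a^*\}-s_c^2 .
\]
Since $u(c,q)=q(a^*)^2-(q(a^*)-s_c)^2$, it plays the action $c$ whose $s_c$ is nearest to $q(a^*)$. It is regular and has repertoire $A$.

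Each action is strictly dominant for an open set of types, so $q^0$ has full support. Define distributions $e_1,\dots,e_n$ by
\begin{equation}\label{e:rough}
e_i(a)\propto q^0(a)\,\pi(a,q^0)^{i-1}.
\end{equation}
They are linearly independent, by Assumption \ref{a:mut} and the Vandermonde determinant. Fix $a^*$ and choose interior points $q_c$, $c\in A$, of their convex hull such that the numbers $q_c(a^*)$ are distinct. Let $u_0$ be the threshold type with $s_c=q_c(a^*)$. It fits this convex hull.

\medskip\noindent\textbf{Service labels.} The following labels are numbered $j=0,1,\dots$ in the order listed. Label $j$ always has mass $\eps^{3+j}$.
\begin{enumerate}
\item The \emph{reserve}. Each member receives $\eps^{-2}$. Random samples of its children fill the reserve itself, the first rough pool below, the entrant labels of all schools, and any shortfall.
\item The $n$ \emph{rough pools}. Members receive no transfer and draw partners from the reserve. Pool $i+1$ is filled with a random sample of the children of pool $i$.
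\item A school for $u_0$, whose zones use the rough pools. Its graduates are divided at random into $n$ labels, the \emph{examiner pools}, indexed by $b\in A$. Members of examiner pool $b$ receive no transfer and are sent to zone $q_b$.
\item A school for each target. Its zones use the examiner pools, with the point mass at $b$ as the nominal action distribution of pool $b$.
\end{enumerate}
Only entrants have more than one item. For $\eps\le1/2$, all labels after label $j$ together have at most $2\eps$ times its mass.

Matching proceeds from the last label to the first. Each agent who is still unmatched draws a partner at random from the unmatched members of the prescribed earlier label. A member of the reserve or of a pool is thus drawn by a later label with probability at most $2\eps$. She is not told whether this has happened. The graduates of the target schools, and the remaining members of the reserve, are paired within their own labels.

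\medskip\noindent\textbf{The public.} All other agents pay $k$. They are divided into $I$ labels, called \emph{castes}, each with positive initial mass. They are matched among themselves and receive no message.

The budget surplus left by all the transfers above is $k+O(\eps)$. It is paid to the graduates of the target schools, equally within each school. The matching of the public and the division of the surplus among schools may be any functions of the current caste sizes.

Children of caste $i$ and of the graduates of target school $i$ join caste $i$. All remaining children join caste 1; their number is $O(\eps)$. A \emph{misfit} is a member of caste $i$ whose type lies outside $K_\eta(u_i)$.

\begin{lemma}\label{l:inst}
The schools can be chosen so that the following holds for all small $\eps$. From every initial population a path exists, and on every path the mass of misfits is eventually at most $\eta$.
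\end{lemma}

\subsection*{B: Proofs}

We repeatedly use the fact that, at any fixed beliefs, almost every type has a unique best action and a unique best item in a test. For actions, ties lie in hyperplanes. For items, the value before prices is positively homogeneous of degree one in $v$. Two items with different prices therefore tie at no more than one point of each ray from the origin. Such a set has Lebesgue measure zero.

\bigskip\noindent\textbf{Proof of Proposition \ref{p:static}:}
If $\mu$ is not a correlated equilibrium, there is $\phi:A\to A$ with
\[
g=\sum_{a,b}\mu(a,b)\big[\pi(\phi(a),b)-\pi(a,b)\big]>0 .
\]
Suppose $\mu$ is sustainable without inheritance. Taking $\eta$ small, we obtain for all small $\eps$ a path on which this sum, evaluated at $\mu_t$, is eventually at least $3g/4$.

Any agent can copy the item and plan of a randomly drawn agent, but play $\phi(a)$ in place of $a$. This gives expected fitness at least $\bar F_t+3g/4$. If every entry of $v$ is within $g/8$ of $\pi$, then utility and fitness differ by at most $g/8$ under every strategy. Such a type therefore has equilibrium fitness at least $\bar F_t+g/2$.

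These types have a positive share from period 1 on. In every late period their share is multiplied by at least $(1-\eps)(1+g/(2\pup))$. This exceeds 1 for small $\eps$, a contradiction. \textit{Q.E.D.}

\bigskip\noindent\textbf{Proof of Lemma \ref{l:mimic}:}
Let $a\in E$ be outperformed with weights $w\in\Delta(A\setminus E)$. Products below run over the support of $w$. H\"older's inequality states that, for nonnegative numbers,
\begin{equation}\label{e:holder}
\sum_j\prod_cy_{cj}^{w_c}\le\prod_c\Big(\sum_jy_{cj}\Big)^{w_c}.
\end{equation}
Applying it to the two terms $\pi(c,b)-k$ and $m+k$ gives
\begin{equation}\label{e:dom}
\pi(a,b)+m\le\prod_c(\pi(c,b)+m)^{w_c}\qquad\text{for all }b\in A,\ m\ge-k .
\end{equation}

Only countably many beliefs occur on a path. Consider a type $v$ with repertoire $E$ that has a unique best reply at each of them; this excludes a null set. For $c\notin E$, let $v^c$ be $v$ with rows $a$ and $c$ exchanged. Since $V_{v^c}=V_v$, the two types always pick the same item. Type $v^c$ plays $c$ where $v$ plays $a$, and otherwise acts as $v$ does.

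Let $f_t(v,l)$ be the density of type $v$ with label $l$, and let $N_t(l)$ be the mass of that label. Writing $\nu(v)$ for the mutation density,
\[
f_{t+1}(v,l)=\frac{1-\eps}{\bar F_t}\sum_jp_j\,f_t(v,l_j)\big(\pi(a_j(v),b_j)+m_j\big)+\eps N_{t+1}(l)\nu(v).
\]
Here $j$ specifies the parent's record, with label $l_j$ and transfer $m_j$, together with the partner's record and action $b_j$. The parent plays $a_j(v)$. The number $p_j$ is the probability, given $l_j$ and the item picked there, that $j$ occurs and a given child receives label $l$. The same formula holds for each $v^c$, with the same $p_j$.

We claim that
\[
f_t(v,l)\le\Gamma\prod_cf_t(v^c,l)^{w_c}\qquad\text{for all }t,l .
\]
This holds at $t=0$. Suppose it holds at $t$. By (\ref{e:dom}) and the bound on $\nu$, each term in the recursion for $v$ is at most $\Gamma$ times the weighted geometric mean of the corresponding terms for the $v^c$. Then (\ref{e:holder}) gives the claim at $t+1$.

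It follows that $f_t(v,l)\le\Gamma\sum_cw_cf_t(v^c,l)$. The map $v\mapsto v^c$ is one-to-one and preserves volume, and $E(v^c)\ne E$. Summing over $l$ and integrating over $v$, the share $X$ with repertoire $E$ satisfies $X\le\Gamma(1-X)$. \textit{Q.E.D.}

\bigskip\noindent\textbf{Proof of Lemma \ref{l:test}:}
Constants $C$ may change from line to line but do not depend on $\delta$ or $v$. Put $g=V_v-V_u$, and let $h$ be the average of $g(q_a)$ over $a\in E$. Apart from the grant, the trial gives utility $h+\delta$, and zone $q$ gives between $g(q)-\delta$ and $g(q)$.

Let $v\in T_\delta$. Then $g\le h+2\delta$ on $Z$. As $h$ is an average, $g(q_a)\ge h-2n\delta$ for each $a\in E$. As $g$ is $2H$-Lipschitz, $g\le h+C\delta$ on $Q$.

Fix a ball in $Q$, centered at $q_a$, on which $V_u=u(a,\cdot)$. The affine function
\[
q\mapsto v(\sigma_v(a),q)-u(a,q)-h
\]
is at most $C\delta$ on this ball and at least $-C\delta$ at its center. Reflecting through the center bounds its absolute value by $C\delta$ on the ball, and hence on $\Delta(A)$. Thus
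\begin{equation}\label{e:rows}
|v(\sigma_v(a),b)-u(a,b)-h|\le C\delta\qquad\text{for all }a\in E,\ b\in A .
\end{equation}
The rows of $u$ are distinct, so $\sigma_v$ is injective for small $\delta$.

Next we bound the volume of $G_\delta$ from below. Let $d=n|E|$, and fix $h_0>0$ with $\max|u|+3h_0<H$. Consider the types whose rows in $E$ are entrywise within $\delta/3$ of those of $u+h'$ for some $|h'|\le h_0$, and whose other entries lie in $[-H,\min u-2h_0]$. For small $\delta$ they satisfy $|g-h'|\le\delta/3$ and $\sigma_v=\mathrm{id}$. The trial gives them at least $h'+2\delta/3$, and every zone gives at most $h'+\delta/3$. So they belong to $G_\delta$. Their rows in $E$ fill a tube around a segment in $\mathbb R^d$, whence
\[
\mathrm{vol}(G_\delta)\ge\delta^{d-1}/C .
\]

Finally, let $v\in G_\delta\setminus K_\eta(u)$, with $\delta$ small. We have $E(v)\supseteq E$, so (\ref{e:rows}) implies that $E(v)$ contains some $c\notin E$. In particular $E\ne A$, and so $Q=\Delta(A)$. For $r\in\mathbb R^A$, put
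\[
\psi(r)=\max_{q\in\Delta(A)}\big[r\cdot q-V_u(q)\big].
\]
Then $\psi(v(c,\cdot))\le\max g\le h+C\delta$. At a belief $q$ where $c$ is a best reply, (\ref{e:rows}) gives $v(c,q)\ge V_u(q)+h-C\delta$. Hence $|\psi(v(c,\cdot))-h|\le C\delta$.

By (\ref{e:rows}), the rows of $v$ in $E$ lie in a set of volume at most $C\delta^{d-1}$, and they determine $h$ to within $C\delta$. Adding a constant to every coordinate of $r$ adds that constant to $\psi(r)$. Given the rows in $E$, row $c$ therefore lies in a set of volume at most $C\delta$. So $\mathrm{vol}(G_\delta\setminus K_\eta(u))\le C\delta^d$. The bounds on the density of $\nu$ now give $\nu(K_\eta(u)\mid G_\delta)\ge1-C\delta$. \textit{Q.E.D.}

\bigskip\noindent\textbf{Proof of Lemma \ref{l:drill}:}
Consider the finite zero-sum game in which the maximizer picks $(a,i)$ with $a\in E$, the minimizer picks an injection $\sigma\ne\mathrm{id}$, and the payoff is $L(a,i)-L(\sigma(a),i)$. If its value is positive, some mixed strategy with rational weights guarantees a positive payoff. Clearing denominators gives the required sequence.

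Otherwise, the minimax theorem provides a random injection $\sigma$, never equal to the identity, such that
\[
\mathbb E\,L(\sigma(a),i)\ge L(a,i)\qquad\text{for all }a\in E\text{ and all }i .
\]
Define a Markov chain $X_s$ on $A$. From $a\in E$ it moves to $\sigma(a)$, with a fresh draw of $\sigma$ at each step. States outside $E$ are absorbing. Each $L(X_s,i)$ is a bounded submartingale and converges almost surely. The rows of $L$ are distinct, so the chain is eventually constant. Its final state $X_\infty$ is almost surely absorbing.

Since $\sigma\ne\mathrm{id}$, some $a\in E$ is not absorbing. Start the chain there. If $a'\in E$ is absorbing, then $\sigma(a')=a'$ almost surely, and by injectivity no other state leads to $a'$. Hence $X_\infty\notin E$ almost surely. This is impossible if $E=A$. If $E\ne A$, the inequality $L(a,\cdot)\le\mathbb E\,L(X_\infty,\cdot)$ contradicts the hypothesis. \textit{Q.E.D.}

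\bigskip\noindent\textbf{Proof of Lemma \ref{l:school}:}
Use the $\delta$-test followed by $r$ repetitions of the drills in Lemma \ref{l:drill}. Consider first the ideal case: there is no mutation or shortfall, entrants are distributed as $\nu$, and pool $i$ plays exactly $e_i$. The graduates' density is then proportional to
\[
\nu(v)\,\mathbf 1\{v\in T_\delta\}\,F(\sigma_v)\exp\Big(r\sum_jL(\sigma_v(a_j),i_j)\Big),
\]
where $F(\sigma_v)>0$ is expected fitness in the trial. The probabilities of meeting the pools $i_j$ are positive and common to all types, so they cancel. By Lemmas \ref{l:test} and \ref{l:drill}, for small $\delta$ this distribution converges to $\nu(\cdot\mid G_\delta)$ as $r\to\infty$. Fix $\delta$ and then $r$ so that it gives $K_\eta(u)$ probability at least $1-\eta/2$.

Now consider one stage, with type distribution $\rho$ and actual pool behavior $\tilde e$. Let $M_{\tilde e}(v)$ be the expected number of eligible children of type $v$. Per member of the stage, the measure of eligible children is
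\[
(1-\eps)M_{\tilde e}\,\rho+\eps\Big(\int M_{\tilde e}\,d\rho\Big)\nu .
\]
The functions $M_{\tilde e}$ are uniformly bounded. Almost every type makes strict choices at $e$, so $M_{\tilde e}\to M_e$ almost everywhere as $\tilde e\to e$. If $\rho^*$ is the ideal distribution at this stage, then
\[
\|M_{\tilde e}\rho-M_e\rho^*\|\le(\sup M_{\tilde e})\,\|\rho-\rho^*\|+\int|M_{\tilde e}-M_e|\,d\rho^* .
\]
By dominated convergence, the measure of eligible children tends to $M_e\rho^*$ as $(\rho,\tilde e,\eps)\to(\rho^*,e,0)$.

This limit has positive mass, while the next label needs at most $2\eps\pup$ children per member. Near the ideal case there is thus no shortfall, and the next stage's distribution is close to its ideal value. Induction over the finitely many stages gives the required $\xi$. \textit{Q.E.D.}

\bigskip\noindent\textbf{Proof of Lemma \ref{l:inst}:}
\emph{Choice of schools.} Put $\eta'=\eta\gamma/(2k)$. For each target, apply Lemma \ref{l:school} with accuracy $\eta'$ and the point masses as pools. Then $L(a,b)=\log(\pi(a,b)-k)$. Its rows are distinct by Assumption \ref{a:mut}, and the other hypothesis of Lemma \ref{l:drill} is the condition imposed on the targets. Let $\xi$ be the least of the resulting tolerances.

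Choose $\eta_0\le\xi/2$ so small that, for each $b$, all types in $K_{\eta_0}(u_0)$ play $b$ throughout a fixed neighborhood of $q_b$. Apply Lemma \ref{l:school} to $u_0$, with accuracy $\eta_0$ and the distributions (\ref{e:rough}). Its hypotheses hold because $E(u_0)=A$ and the first column of $L$ has distinct entries. The list of labels is now fixed and does not depend on $\eps$. For small $\eps$ the reserve has enough children to fill all service labels, and the surplus is positive, so the institution is feasible.

\emph{Existence.} Fix a population with a density, and assign a belief to each combination of label, item and message. Almost every agent then has a unique optimal item and action. The mass choosing each item and action is therefore continuous in the assigned beliefs. So are the true beliefs that these choices generate, because partners are drawn from labels of fixed positive mass. Brouwer's theorem gives an equilibrium. The next population again has a density, so a path exists.

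Below, $o(1)$ denotes a bound that vanishes with $\eps$, is the same for all paths, and holds from some date on.

\emph{The reserve.} Fitness there is at least $\eps^{-2}$ and varies by less than $k$. Its type distribution $\rho_t$ therefore satisfies
\[
\|\rho_{t+1}-\nu\|\le(1-\eps)\|\rho_t-\nu\|+k\eps^2 ,
\]
so $\limsup_t\|\rho_t-\nu\|\le k\eps$. All entrants and the first rough pool have this same distribution.

The reserve's belief $q$ is within $4\eps$ of its own action distribution, which is within $\|\rho_t-\nu\|$ of $B(q)$. Thus $\|q-B(q)\|=o(1)$. The map $B$ is continuous on a compact set and has a unique fixed point. Hence the reserve's action distribution is $q^0+o(1)$.

\emph{The pools.} Each rough pool has belief $q^0+o(1)$. At the belief $q^0$, a type that plays $a$ has fitness $\pi(a,q^0)$. By the continuity argument in the proof of Lemma \ref{l:school}, rough pool $i$ has action distribution $e_i+o(1)$, with $e_i$ as in (\ref{e:rough}).

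For small $\eps$, Lemma \ref{l:school} then puts a share of at least $1-\eta_0$ of each examiner pool in $K_{\eta_0}(u_0)$ from some date on. Examiner pool $b$ has belief $q_b+o(1)$. Its action distribution is therefore eventually within $2\eta_0\le\xi$ of the point mass at $b$. By Lemma \ref{l:school} again, a share of at least $1-\eta'$ of the graduates of target school $i$ eventually lies in $K_{\eta'}(u_i)\subseteq K_\eta(u_i)$.

\emph{The public.} Let $z_t$ be the mass of misfits. Misfit parents have at most $(\pup-k)z_t$ children. Graduates outside their target sets eventually have at most $k\eta'+O(\eps)$. Mutants, and children sent to caste 1 from other service labels, number $O(\eps)$. Hence, for large $t$,
\[
z_{t+1}\le\frac{(\pup-k)z_t+k\eta'+O(\eps)}{\plo}.
\]
Since $\plo-(\pup-k)=\gamma>0$, we obtain $\limsup_tz_t\le k\eta'/\gamma+O(\eps)=\eta/2+O(\eps)$. This is below $\eta$ for small $\eps$. \textit{Q.E.D.}

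\bigskip\noindent\textbf{Proof of Proposition \ref{p:types}:}
Suppose the condition fails, and take $\nu$ as the initial population. Every type in $K_\eta(u)$ has repertoire $E(u)$. Lemma \ref{l:mimic} therefore bounds $x_t(K_\eta(u))$ by a constant below 1 that does not depend on $\eta$, $\eps$ or the institution. So $u$ is not sustainable.

Suppose the condition holds. Apply Lemma \ref{l:inst} with the single target $u$ and accuracy $\eta/2$. The service labels have total mass at most $2\eps^3$. Hence eventually $x_t(K_\eta(u))\ge1-\eta/2-2\eps^3$, which is at least $1-\eta$ for small $\eps$. \textit{Q.E.D.}

\bigskip\noindent\textbf{Proof of Proposition \ref{p:folk}:}
By definition the set of sustainable outcomes is closed, so we may assume that $\mu$ has full support. Let $y^*$ be its marginal, and put
\[
\lambda_0=\frac{\gamma}{2\pup},\qquad p=\lambda_0\min_{a,b}\mu(a,b).
\]

Use one caste for each action $a$. Its target $u_a$ is a threshold type with $a^*=a$, with every $s_c$ in $(1-p/2,1)$, and with $s_a$ the smallest. It has a full repertoire, so Lemma \ref{l:inst} applies. Action $a$ is its unique best reply on the compact set $\{q:q(a)\le1-p/2\}$. For small $\eta$, the same is true of every type in $K_\eta(u_a)$.

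\emph{Matching and subsidies.} Let $y$ be the vector of caste shares within the public, and let $\lambda=\min_ay_a/y_a^*$. Match the castes according to
\[
P_y(a,b)=\lambda\mu(a,b)+\mathbf 1\{a=b\}(y_a-\lambda y^*_a).
\]
This is a symmetric distribution with marginal $y$. It is Lipschitz in $y$, and $P_{y^*}=\mu$.

Put $R_a=\sum_bP_y(a,b)\pi(a,b)$ and $R=\sum_aR_a$. Give school $a$ the fraction $\omega_a$ of the surplus, where
\[
k\omega_a=(k+R)y_a-R_a+\gamma(y^*_a-y_a).
\]
These fractions sum to 1. Since $R\ge\plo$ and $R_a\le\pup y_a$, we have $k\omega_a\ge\gamma y_a^*$. Caste $a$ thus receives at least $\gamma y^*_a-O(\eps)$ children, out of a total of at most $\pup$. For small $\eps$, its mass is at least $\lambda_0y_a^*$ from period 1 on. Then $\lambda\ge\lambda_0$, so a member of any caste meets each caste with probability at least $p$.

\emph{Behavior.} For small $\eta$ and $\eps$, Lemma \ref{l:inst} implies that misfits are eventually less than half of every caste. We claim that each caste $a$ then has a belief with $q(a)\le1-p/2$.

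Suppose not, and take $b\ne a$. Caste $a$ meets caste $b$ with probability at least $p$, so more than half of caste $b$ must play $a$. Caste $b$ meets itself with probability at least $p$, so its belief puts at most $1-p/2$ on $b$. All its members other than misfits then play $b$, and they too are more than half of the caste. This contradiction proves the claim.

Hence, in every equilibrium, every member of caste $a$ other than a misfit plays $a$.

\emph{Convergence.} Take $\eps$ small enough that all $O(\eps)$ terms are at most $\eta$. The constants below depend only on $\pi$, $k$ and $\mu$. For large $t$ we have $\|\mu_t-P_y\|=O(\eta)$, and the number of children joining caste $a$ is
\[
R_a-ky_a+k\omega_a+O(\eta)=Ry_a+\gamma(y_a^*-y_a)+O(\eta).
\]
Next period's shares $y'$ therefore satisfy
\[
y'-y^*=(1-\gamma/R)(y-y^*)+O(\eta),
\]
where $0<1-\gamma/R\le1-\gamma/\pup$. So eventually $\|y-y^*\|=O(\eta)$, and $\limsup_t\|\mu_t-\mu\|=O(\eta)$ on every path. Since $\eta$ can be arbitrarily small, $\mu$ is sustainable. \textit{Q.E.D.}

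\end{document}
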